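# Easy and hard image segmentation problems at every noise level

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bayesian segmentation asks for the most probable labeling of a noisy image under a Potts prior with smoothing parameter $\beta$. We study this problem on the square grid with a fixed number $\kappa\ge3$ of classes. The true image is arbitrary, and the observations are drawn from the assumed noise model. For Gaussian noise of variance $\sigma^2$ and fixed distinct class means, the problem is solvable in linear expected time when $\beta\le c_0(\sigma^{-2}+\sigma^{-1})$. When $\beta\ge C_0(\sigma^{-2}+\sigma^{-1}\log^{3/4}(2+\sigma))$, no polynomial algorithm succeeds with probability $1/2$ on every true image, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The constants depend only on the means. Thus every fixed $\beta>0$ gives a hard problem once the noise is strong enough. For scalar means, the logarithm cannot be replaced by a constant. Hardness for large $\beta$ holds for every efficiently samplable observation model with positive and finite Kullback–Leibler divergences.

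**Keywords:** Image analysis, Markov random fields, computational complexity, random fields.

## 1 Introduction

To segment an image is to assign a class, such as a tissue type, to each pixel on the basis of noisy measurements. The usual Bayesian estimate is the maximum a posteriori (MAP) labeling under a prior that rewards equal neighbors. With two classes it is found by a minimum cut [16]. With more classes the problem is NP-hard [7], although planar instances admit an approximation scheme [14].

Practical instances behave much better than this suggests. Dahl, Storvik and Fadnes [8] solved all of their 405 simulated instances to optimality by Lagrangian relaxation. They suspected that the observation densities were responsible, and pointed to the ordering of their Gaussian means. This raises a general question: for which statistical models does the randomness of the observations make exact segmentation easy?

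Earlier results cover special situations. Lang et al. [19] show that linear programming approximately recovers the MAP solution when noise is added to a stable instance. Helmuth et al. [17] give sampling algorithms for two classes in a strong random field. Reichman and Shinkar [22] prove hardness under random deletions, but their graph constructions are not planar.

In the plane there is a particular obstacle to proving hardness. The noise in a square of side $L$ has order $L$, and so does the cost of cutting the square off from its surroundings. For this reason, arbitrarily weak random fields erase the effect of boundary conditions on spatial averages [2, 9]. The same effect breaks the long wires of ordinary planar reductions.

We show that, for a broad class of densities, the observation model alone cannot guarantee an efficient exact method. For Gaussian observations we locate the change from easy to hard. It is determined up to a constant factor for bounded $\sigma$, and up to a factor $\log^{3/4}\sigma$ for large $\sigma$. The true image is worst-case throughout.

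The hardness proof uses several known ideas.

- Recursive simulation comes from fault-tolerant computation [1, 15]. See [5] for a recent hierarchical planar spin model.
- Random masking comes from private circuits [18].
- The line test and the vanishing certificate come from probabilistic proof checking [4, 6].
- Coarse-graining and transforming the disorder come from the random field Ising model [12, 13].

The main new steps are an exponential moment bound for masked changes (Lemma 5.2) and a reduction that works with arbitrarily weak data terms (section 6).

Section 2 states the model and the results, and section 3 gives the algorithms. Section 4 introduces linear systems on a grid, and section 5 shows how to protect them against perturbations. Section 6 turns these systems into images.

## 2 The image segmentation problem

Let $G=(V,E)$ be a square grid with $n$ pixels, and let $K=\{1,\dots,\kappa\}$. Given a true image $\mathbf c\in K^V$, the observations $z_v$ are independent with densities $f(\cdot\mid c_v)$. As in the experiments of [8], the classes have equal prior weight. The problem (IMS) is to find $\ell\in K^V$ maximizing

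$$U(\ell)=\sum_{v\in V}\log f(z_v\mid \ell_v)+\beta\sum_{[u,v]\in E}I(\ell_u=\ell_v).$$

The model $(f,\beta)$ is fixed while $n$ grows. Algorithms have access to the binary digits of the coefficients. We assume that these coefficients can be sampled, given the true class, in time polynomial in the required precision. This holds for Gaussian and finite models with rational parameters.

We call the model *tractable* if some randomized polynomial algorithm, for every true image, returns a maximizer of $U$ with probability at least $1/2$. The probability includes the choice of $\mathbf z$. We call it *hard* if its tractability implies $\mathrm{NP}\subseteq\mathrm{BPP}$.

**Theorem 2.1** *Let $\kappa\ge3$, and let $f(\cdot\mid k)$ be Gaussian with mean vector $\mu_k$ and covariance $\sigma^2I$, the means being distinct. There are $c_0,C_0>0$, depending only on the means, such that the following holds.*

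*(i) The model is tractable if $\beta\le c_0(\sigma^{-2}+\sigma^{-1})$.*

*(ii) The model is hard if $\beta\ge C_0(\sigma^{-2}+\sigma^{-1}\log^{3/4}(2+\sigma))$.*

*(iii) If the means are scalars, then for every $a>0$ there is a $\sigma_a$ such that the model is tractable whenever $\sigma\ge\sigma_a$ and $\beta\le a/\sigma$.*

**Corollary 2.2** *In this Gaussian model, every fixed $\beta>0$ is tractable for all sufficiently small $\sigma$ and hard for all sufficiently large $\sigma$.*

**Theorem 2.3** *Let $\kappa\ge3$, and assume that the Kullback–Leibler divergences between different classes are positive and finite. Then $(f,\beta)$ is hard for all sufficiently large $\beta$.*

It is convenient to minimize $-U/\beta$. Up to terms not depending on $\ell$, this is the *energy*

$$\mathcal E(\ell)=\operatorname{cut}(\ell)+\frac1\lambda\sum_vD(c_v,\ell_v)+\sum_v\xi_v(\ell_v).\tag{1}$$

Here $\operatorname{cut}(\ell)$ counts the edges with different labels at their ends, and the vectors $\xi_v$ are independent and centered. In Theorem 2.3, $D$ is the divergence and $\lambda=\beta$. In Theorem 2.1,

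$$D(c,k)=\tfrac12\|\mu_c-\mu_k\|^2,\qquad \lambda=\beta\sigma^2,\qquad \xi_v(k)=-\frac{\langle G_v,\mu_k\rangle}{\beta\sigma},$$

with $G_v$ standard Gaussian.

## 3 Two tractable cases

We count arithmetic operations here. The differences being compared are nondegenerate Gaussian variables, so polynomially many digits suffice with high probability.

### 3.1 Weak smoothing

**Proof of Theorem 2.1(i).** This is the familiar percolation argument, compare [17]. Call a pixel *decided* if one class beats all others in log-likelihood by more than $4\beta$. It then has this class in every optimum.

The log-likelihood ratio of classes $k$ and $l$ has standard deviation $\|\mu_k-\mu_l\|/\sigma$, so a pixel is undecided with probability $O(\beta\sigma)$. When $k$ is the true class, the ratio has mean $\|\mu_k-\mu_l\|^2/(2\sigma^2)$. Use the second fact for $\sigma$ below a small constant and the first fact otherwise. For small $c_0$, each pixel is then undecided with probability at most $1/(8e\kappa)$.

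We solve each component of undecided pixels by enumeration. At most $(4e)^m$ connected sets of size $m$ contain a given pixel. The expected work is therefore $O(n\sum_m m2^{-m})=O(n)$. □

### 3.2 Ordered means

We use a theorem of Ding and Xia [11]. Consider the Ising model on $\mathbb Z^2$ with independent centered Gaussian fields of a fixed positive variance. The ground states in a box with plus and minus boundary conditions differ at a given site with probability exponentially small in its distance from the boundary.

**Proof of Theorem 2.1(iii).** By (i) we may assume that $\beta\sigma$ lies in a compact subinterval of $(0,\infty)$. First omit the middle term of (1). Let $Q_L=[-L,L]^2$, and call a labeling *locally optimal* if no change inside $Q_{4L}$ improves it. We claim that all locally optimal labelings agree on $Q_L$, with probability tending to one as $L\to\infty$.

Call a class *inner* if its mean is neither the smallest nor the largest. Choose a threshold uniformly between the two extreme means. Within a box $Q\subseteq Q_{4L}$, round every label to an extreme class according to this threshold. The expected noise term is unchanged, and no uncut edge inside $Q$ becomes cut. A cut edge inside $Q$ with an inner end becomes uncut with probability bounded away from zero. Hence, in a locally optimal labeling, the number of such edges is at most a constant times the number of inner pixels on the rim of $Q$.

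Divide the grid into squares of side $l=\lceil\log L\rceil$. With probability tending to one, each square in $Q_{4L}$ has a pixel whose $G_v$ is so large that it cannot be inner. Every square with an inner pixel then contains a cut edge with an inner end.

Fix a square meeting $Q_{2L}$, and let $n_j$ count the squares within $j$ steps of it that have an inner pixel. We obtain $n_j\le Cl(n_j-n_{j-1})$ for $1\le j\le L/l$. If $n_0=1$, this contradicts $n_j\le(2j+1)^2$ for large $L$. Thus only the two extreme classes occur in $Q_{2L}$. There the labeling is an Ising ground state, so by monotonicity it lies between the plus and minus ground states. The claim follows from [11].

For fixed $L$, the finitely many labelings with a given boundary condition almost surely have different energies. The high-probability conclusion therefore survives small changes of $\beta\sigma$. It also survives restoring the middle term when $\lambda$ is large, uniformly in $\mathbf c$. By compactness, one lower bound on $\sigma$ suffices.

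Now tile the image by translates of $Q_L$. For each tile away from the boundary, test the conclusion of the claim by enumeration, and fix its labels if the test succeeds. Failures have small probability and bounded range of dependence. With probability tending to one, every remaining component has diameter $O(\log n)$ or lies within distance $O(\log n)$ of the boundary. It has pathwidth $O(\log n)$ in both cases, and dynamic programming finishes in polynomial time. □

## 4 Linear systems on a grid

Let $d=33$, let $h$ be a sufficiently large fixed power of two, and put

$$\nu=\lfloor h/(8d)\rfloor,\qquad t=h^{30},\qquad B=h^{34}.$$

Let $H$ be the field with $h$ elements and $\mathbb F=H(\zeta)$ an extension of degree $\nu^d$. Define $\omega=(\zeta,\zeta^\nu,\dots,\zeta^{\nu^{d-1}})$. Addition and subtraction coincide in $\mathbb F$. In this section and the next, $C$ denotes constants depending only on $h$.

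A *grid system* of side $N$ is a square divided into $N^2$ cells, with one variable in $\mathbb F$ on each cell side. Each cell has five *checks*. These are linear equations, possibly trivial, in its four variables. We write the system as $Ax=b$ and call the violated checks *faults*. With $|\cdot|$ denoting the number of nonzero coordinates, let $\mathrm{opt}=\min_x|Ax+b|$. Distances are measured between midpoints, in the maximum norm.

### 4.1 Polynomials

By the degree of a polynomial we mean its largest degree in a single variable. A nonzero polynomial of degree at most $2\nu$, in at most $d$ variables, vanishes on at most a quarter of the points with coordinates in $H$.

**Lemma 4.1** *(i) Let $l\le2\nu$. Suppose that $X:H^d\to\mathbb F$ has degree less than $l$ on all but $m\le5^{-d}h^{d-2}$ axis-parallel lines. Then $X$ differs from a polynomial of degree less than $l$ in at most $5^dhm$ points.*

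*(ii) If $Z\subseteq H^d$ and $|Z|<\nu^d$, some polynomial $P$ of degree less than $\nu$ vanishes on $Z$ and has $P(\omega)=1$.*

*(iii) If $P(\omega)=0$, then $P(a)=\sum_i(a_i-\omega_i)P_i(a)$ with $\deg P_i\le\deg P$.*

**Proof.** (i) In dimension $e\le d$, put $\delta=m/h^{e-1}$. We show by induction that $5^eh\delta\le1$ implies relative distance at most $5^e\delta$. For $e=1$ the hypothesis gives $m=0$.

For $e>1$, slice along the first coordinate and select the slices whose own value of $\delta$ is at most $2\delta$. There are at least $h/2$ of them. Each is within relative distance $\eta=2\cdot5^{e-1}\delta$ of a polynomial. Let $P$ interpolate $l$ of these polynomials.

The polynomial of any other selected slice agrees with $P$ on a fraction at least $1-\delta-(l+1)\eta>1/4$ of the slice, so the two coincide. Consider a transversal line on which $X$ has degree less than $l$ but is not equal to $P$. On this line they differ in at least half of the selected slices. Such lines form a fraction at most $2\eta$, so the relative distance is at most $\delta+2\eta\le5^e\delta$.

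(ii) By counting dimensions, some nonzero polynomial over $H$ of degree less than $\nu$ vanishes on $Z$. Its value at $\omega$ is nonzero, because its monomials evaluate to distinct members of the basis $1,\zeta,\dots,\zeta^{\nu^d-1}$. Divide by this value.

(iii) Divide successively by $a_1-\omega_1,\dots,a_d-\omega_d$. □

### 4.2 Refinement

We replace a *coarse* system by a *fine* system on the same square. Two objects are *near* if their distance is at most five coarse cell widths. Part (i) below says that a coarse fault requires many fine faults. Part (ii) says that a coarse value is hidden from any small set of fine variables.

**Proposition 4.2** *From a grid system $(A,b)$ of side $N$ one can construct, in polynomial time, a grid system $(A',b')$ of side $BN$ and linear maps $\iota$ on variable vectors and check vectors. They satisfy $A'\iota=\iota A$ and $b'=\iota b$, and $|\iota g|=t|g|$ for check vectors $g$. The support of an image under $\iota$ is near the original support. Moreover:*

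*(i) Any $x'$ can be decoded in polynomial time to a vector $x$ with the following properties, where $g'=A'x'+b'$ and $g=Ax+b$. Every $S\subseteq\operatorname{supp}g$ has at least $t|S|$ elements of $\operatorname{supp}g'$ near it. Also, $g'=A'u+\iota g$ for some $u$ supported near $\operatorname{supp}g'$.*

*(ii) For each set $Z'$ of fine variables there is a set $Z$ of coarse variables with the following properties. Every $S\subseteq Z$ has at least $t|S|$ elements of $Z'$ near it. If $x$ vanishes on $Z$ and no element of $Z'$ is near $\operatorname{supp}Ax$, then $A'x'=\iota Ax$ for some $x'$ vanishing on $Z'$.*

**Proof.** *The equations.* A *table* is an array of unknown entries indexed by $H^d$. Each coarse variable $v$ owns a table $X_v$. Each coarse check $j$ owns tables $Y_j,Y_{j1},\dots,Y_{jd}$.

On every axis-parallel line of a table we impose at most $h$ *line equations*. They say that $X_v$ has degree less than $\nu$, that $Y_j$ is constant, and that $Y_{ji}$ has degree less than $2\nu$. Check $j$ also owns the *point equations*

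$$\sum_vA_{jv}X_v(a)+Y_j(a)+\sum_i(a_i-\omega_i)Y_{ji}(a)=0\qquad(a\in H^d).\tag{2}$$

Finally, it owns $t$ further conditions, the *tips* $Y_j(a,0,0,0)=b_j$ for $a\in H^{30}$.

*The layout.* Assign each coarse variable to one of its cells. Each coarse cell then owns at most $B/4$ entries and $B/4$ equations. Give each entry a horizontal *track* of fine cells, and each line or point equation a vertical one. A track runs through its own coarse cell and the two neighbors in its direction, where these exist. Using a different quarter of the rows or columns according to the position modulo four keeps parallel tracks disjoint. The track of an equation crosses that of each of its entries once.

The checks on a horizontal track equate consecutive variables. The variables on a vertical track hold a running sum, which begins and ends at zero and receives the appropriate term at each crossing. Include all these track checks twice. Impose each tip once, on the first variable of its entry's track. This uses at most five checks per fine cell.

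Tables satisfying the line and point equations extend uniquely to the tracks without violating a track check. Let $\iota x$ be the extension of the constant tables $X_v=x_v$, $Y_j=(Ax)_j$, $Y_{ji}=0$, with unused variables zero. Let $\iota g$ have the value $g_j$ at each tip of $j$ and zero elsewhere. The stated properties of $\iota$ follow.

*Proof of (i).* Read each entry from the first variable of its track. Let $x_v$ be the value at $\omega$ of a polynomial of degree less than $\nu$ closest to $X_v$.

Let $\phi_v$ and $\phi_j$ count the violated track checks owned by $v$ and $j$, counting each duplicated pair once. Let $\psi_j$ be $\phi_j$ plus the four numbers $\phi_v$ of its cell, and let $\tau_j$ count its violated tips. We claim that

$$g_j\ne0\quad\Longrightarrow\quad t\le\tau_j+\phi_j+\psi_j/10.\tag{3}$$

We may assume $\psi_j<10t$. Each table in (2) violates its degree bound on at most $d\psi_j$ lines. By Lemma 4.1(i), it is within $h^2\psi_j$ points of a polynomial satisfying that bound. At most $\psi_j$ of the equations (2) fail. The polynomials therefore satisfy (2) at all but $O(h^{32})$ points, hence identically. Evaluating at $\omega$ shows that $Y_j$ is within $h^2\psi_j$ points of the constant $(Ax)_j\ne b_j$.

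Consider the $t$ fibers $\{a\}\times H^3$ of $Y_j$. They have distinct tips and disjoint sets of tracks for their entries and internal line equations. If none of these has a fault, then $Y_j=b_j$ on the whole fiber. This happens for at most $\psi_j/h$ fibers, which proves (3).

Sum (3) over $S$. Each $\phi_v$ occurs at most ten times, and the track checks are duplicated. We obtain at least $t|S|$ faults near $S$.

Next, replace each $X_v$ by its closest polynomial. Where $\psi_j>0$, set $Y_j=(Ax)_j$ and solve (2) by Lemma 4.1(iii). Keep the other tables and the unused variables, and extend to a fine vector $x''$. Then $A'x''=\iota Ax$, and $u=x'+x''$ is supported near the faults.

*Proof of (ii).* An element of $Z'$ on an entry's track *marks* that entry. One on an equation's track marks all the entries of that equation, at most $h$ in number. Let $Z_v\subseteq H^d$ consist of the marked positions in $X_v$ and in the tables of the checks in the cells of $v$. Put $Z=\{v:|Z_v|\ge\nu^d\}$.

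Each $v\in Z$ has at least $\nu^d/h\ge300t$ elements of $Z'$ near it. Each element is near fewer than $300$ coarse variables. This gives the counting assertion.

For $v\notin Z$, take $P_v$ from Lemma 4.1(ii) for the set $Z_v$, and put $X_v=x_vP_v$. For $v\in Z$ put $X_v=0$. Set $Y_j=(Ax)_j$. If this is nonzero, the tables of $j$ are unmarked, and we solve (2) by Lemma 4.1(iii).

Otherwise $P=\sum_vA_{jv}X_v$ vanishes at $\omega$ and at the marked positions of $j$. If $P=0$, take $Y_{ji}=0$. If not, let $Q=P_v$ for some nonzero term of the sum, and write

$$P=\sum_i(a_i-\omega_i)P_i,\qquad 1-Q=\sum_i(a_i-\omega_i)Q_i.$$

Then $Y_{ji}=QP_i+PQ_i$ has degree less than $2\nu$, vanishes at the marked positions, and solves (2). All marked entries are now zero. The extension, with unused variables zero, therefore vanishes on $Z'$. □

**Lemma 4.3** *For some $\delta>0$ it is NP-hard to find, given a grid system, an $x$ with $|Ax+b|\le(1+\delta)(\mathrm{opt}+1)$.*

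**Proof.** Given a cubic graph, give each vertex a horizontal track with its checks tripled. Give each edge $[u,v]$ a vertical track for the equation $x_u+x_v=1$. A cut yields a solution with one fault per uncut edge.

Conversely, read each vertex from the start of its track, and apply an additive map $\mathbb F\to\mathbb F_2$ taking $1$ to $1$. Each uncut edge can be charged to a fault on its own track or on the track of an endpoint. The tripling makes these charges distinct. The lemma follows because maximum cut in cubic graphs is NP-hard to approximate within some constant factor [3]. □

## 5 Properties of perturbed systems

Given $(A,b)$ of side $N$, let $L$ be minimal with $h^L\ge N^2$. Put $(A_L,b_L)=(A,b)$, and let $(A_k,b_k)$ be the refinement of $(A_{k+1},b_{k+1})$. The finest system has polynomial size. Cells of level $k$ have width $B^k$.

A *perturbation with parameters* $(\varepsilon,M,R,p)$ is a random real function $\Psi(y,s)$, together with a random set of *bad* cells of level zero. Here $y$ is a variable vector and $s$ a right-hand side. We require two properties.

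- Changing $y$ on the sides of one cell, and $s$ in that cell, changes $\Psi$ by at most $M$ if the cell is bad and at most $\varepsilon$ otherwise.
- Each cell is bad with probability at most $p$. These events are independent for any family of cells at mutual distance greater than $R$.

**Theorem 5.1** *For every $\delta>0$ there is an $\varepsilon>0$, and for all $M,R\ge1$ there is then a $p>0$, such that the following holds. Let $\Psi$ be a perturbation with these parameters. Let $r$ be a uniform variable vector independent of it, and put $s=A_0r+b_0$. With probability at least $0.9$, for every minimizer $y$ of*

$$|A_0y+s|+\Psi(y,s),$$

*decoding $y+r$ through all levels gives an $x$ with $|Ax+b|\le(1+\delta)(\mathrm{opt}+1)$.*

We shall study the optimal value

$$\Phi(r)=\min_x\{|A_0x+b_0|+\Psi(x+r,A_0r+b_0)\}.$$

It is invariant under translation by $\ker A_0$. Changing $r_v$ changes it by at most $2M$ if $v$ borders a bad cell, and by at most $2\varepsilon$ otherwise.

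### 5.1 An exponential moment bound

A *guard* for a vector $e$ is a nonnegative weight function $\alpha$ on the variables with the following property: whenever $\alpha(Z)<1$, some vector of $e+\ker A_0$ vanishes on $Z$.

**Lemma 5.2** *Let $\Phi$ be any function invariant under $\ker A_0$ that changes by at most $\varepsilon_v$ when coordinate $v$ changes. Let $e=\sum_ie_i$, where $e_i$ has the guard $\alpha_i$. Put $D_i=\sum_{v\in\operatorname{supp}e_i}\varepsilon_v^2$ and $\Lambda_i=\sum_v\alpha_i(v)\varepsilon_v^2$. Then*

$$\log\mathbb E\exp(\Phi(r)-\Phi(r+e))\le8\sum_i\sqrt{\Lambda_i}\,(D_i+\sqrt{D_i}).$$

**Proof.** Write $F(r)=\Phi(r)-\Phi(r+e)$ as the telescoping sum $\sum_iF_i$ obtained by adding one $e_i$ at a time. In characteristic two, $F_i(r+e_i)=-F_i(r)$. Define $\varphi>0$ by $\varphi^2=\exp(F)/\mathbb E\exp(F)$, and put $\varphi_i(r)=\varphi(r+e_i)$. Since $\mathbb E\varphi^2\log\varphi^2\ge0$,

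$$\log\mathbb E\exp(F)\le\sum_i\mathbb E\varphi^2F_i=\tfrac12\sum_i\mathbb E(\varphi^2-\varphi_i^2)F_i\le\sum_i\|\varphi-\varphi_i\|_2\|\varphi F_i\|_2.\tag{4}$$

Let $\mathbb E_v$ average over coordinate $v$. This coordinate changes $\log\varphi$ by at most $\varepsilon_v$, so $\|\varphi-\mathbb E_v\varphi\|_2\le\varepsilon_v$. The Fourier expansion of $\varphi$ involves only characters trivial on $\ker A_0$. If such a character is $-1$ at $e_i$, its support has $\alpha_i$-weight at least one. Parseval's identity gives

$$\|\varphi-\varphi_i\|_2^2\le4\sum_v\alpha_i(v)\|\varphi-\mathbb E_v\varphi\|_2^2\le4\Lambda_i.$$

For the other factor, condition on the coordinates outside $\operatorname{supp}e_i$. Then $F_i$ has mean zero. Apply the bounded differences inequality to $F\pm\theta F_i$, and Jensen's inequality to the conditional normalizing constant. This gives

$$\mathbb E\varphi^2\exp(\pm\theta F_i)\le\exp((1+\theta)^2D_i/2)\qquad(\theta\ge0).$$

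For $u\ge4D_i$ take $\theta=u/D_i-1$. Under the density $\varphi^2$, the probability that $|F_i|>u$ is then at most $2\exp(-u^2/(4D_i))$. Hence $\|\varphi F_i\|_2^2\le16D_i^2+8D_i$. Substitute both bounds in (4). □

**Lemma 5.3** *Let $x$ be supported on one variable $v$ of level $k$. Then $\iota^kx$ has a guard of total weight at most $C(B^2/t)^k$. Both $\iota^kx$ and the guard are supported within distance $CB^k$ of $v$.*

**Proof.** Put $S_k=\{v\}$. For $j<k$, let $S_j$ consist of the level-$j$ variables within distance $5B^{j+1}$ of $\operatorname{supp}\iota^{k-j-1}A_kx$. Then $|S_j|\le Ct^{k-j}$. For each $j\le k$, add weight $t^{-j}$ to every level-zero variable within distance $10B^j$ of $S_j$. The total weight is at most $C\sum_jt^{k-2j}B^{2j}\le C(B^2/t)^k$, and the supports are as stated.

Given a set $Z_0$, construct $Z_1,\dots,Z_k$ by Proposition 4.2(ii). Iterating its counting assertion, each element of $Z_j$ has at least $t^j$ elements of $Z_0$ within distance $10B^j$. If $Z_0$ has weight less than one, then $Z_j\cap S_j=\emptyset$ for all $j$. The last assertion of Proposition 4.2(ii), applied from level $k$ downwards, gives a vector of $\iota^kx+\ker A_0$ vanishing on $Z_0$. □

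Let $I_\tau$ indicate that the cell $\tau$ is bad. We may take $R$ to be an integer. Split the cells into $(R+1)^2$ independent families and use Hölder's inequality. For $0\le a_\tau\le a$ this gives

$$\mathbb E\exp\Big(\sum_\tau a_\tau I_\tau\Big)\le\exp\Big(p\,e^{(R+1)^2a}\sum_\tau a_\tau\Big).\tag{5}$$

**Lemma 5.4** *Let $0<\eta<1$ and $T_k=\eta h^{29k}$. Suppose that $\varepsilon$ is small in terms of $\eta$, and that $p$ is small in terms of $\eta,M,R$. Then every level-$k$ vector $u$ satisfies*

$$\mathbb E\exp\big((\Phi(r)-\Phi(r+\iota^ku))/T_k\big)\le\exp|u|.$$

**Proof.** Split $\iota^ku$ into vectors $e_i$, one for each nonzero coordinate of $u$, with the guards of Lemma 5.3. Put

$$\pi_i(v)=B^{-2k}I(v\in\operatorname{supp}e_i)+(t/B^2)^k\alpha_i(v).$$

Both $\sum_v\pi_i(v)$ and $\sum_i\pi_i(v)$ are at most $C$. Let $m_i$ be the $\pi_i$-weight of the variables bordering bad cells, and put $q_i=\varepsilon^2+M^2m_i$. Then $D_i\le Ch^{68k}q_i$ and $\Lambda_i\le Ch^{38k}q_i$.

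Condition on the perturbation and apply Lemma 5.2 to $\Phi/T_k$. Its $i$th term is at most

$$C\eta^{-3}(q_i^{3/2}+q_i)\le C\eta^{-3}(\varepsilon^2+M^3m_i).$$

For small $\varepsilon$ the terms in $\varepsilon^2$ sum to at most $|u|/2$. By (5), for small $p$ the remaining sum has exponential moment at most $\exp(|u|/2)$. □

### 5.2 Proof of Theorem 5.1

Form a graph on the cells of all levels. Two cells are adjacent if their levels differ by at most one and their distance is at most $10B^{k+1}$, where $k$ is the lower level. The degrees are bounded. Call a set *rooted* if it is connected and contains all cells of level $L$. There are at most $C^m$ rooted sets of size $m$.

Fix a small $\eta$, and take $\varepsilon\le\eta$ and $p$ sufficiently small. With probability at least $0.9$, every rooted set $\Gamma$ has the following two properties. It contains at most $\eta|\Gamma|/M$ bad cells. Also, for all $k$ and all vectors $u^k,\dots,u^L$ of the indicated levels supported on sides of its cells,

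$$\Phi\Big(r+\sum_{j>k}\iota^ju^j\Big)-\Phi\Big(r+\sum_{j\ge k}\iota^ju^j\Big)\le CT_k|\Gamma|.\tag{6}$$

Indeed, there are at most $C^{|\Gamma|}$ choices of these vectors. Both properties follow from Markov's inequality and a union bound, using (5) and Lemma 5.4. The constant $C$ does not depend on $\eta$. We assume these properties from now on.

*The faults that reach the top.* Decode $x^0=y+r$ to $x^1,\dots,x^L$, and put $g^k=A_kx^k+b_k$. Proposition 4.2(i) gives $g^k=A_ku^k+\iota g^{k+1}$ for $k<L$. Mark all cells of level $L$, all cells containing a fault, and all cells with a side in the support of their level's $u^k$. Let $\Gamma$ be the rooted component of the marked cells. Write $\hat g^k$ and $\hat u^k$ for the restrictions to $\Gamma$.

All nonzero terms in one coordinate of the above identity belong to the same component. Hence

$$\hat g^k=A_k\hat u^k+\iota\hat g^{k+1},\qquad \hat g^L=g^L.$$

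Put $m=|\hat g^0|$. The counting assertion of Proposition 4.2(i) gives $|\hat g^k|\le m/t^k$. Each marked cell of level $k<L$ contains, or is adjacent to, a fault of that level. So $\Gamma$ has at most $Cm/t^k$ cells of level $k<L$.

*Coarse-graining.* Obtain $\Gamma_k$ from $\Gamma$ by replacing each cell of level below $k$ by the level-$k$ cell containing it. This set is rooted, and we claim that

$$|\Gamma_k|\le C(m/t^k+N^2).\tag{7}$$

Walk around a spanning tree of $\Gamma$, and give a step with lower level $j$ the weight $\min(1,B^{j-k})$. Since $B\ge2t$, the total weight is at most $C(m/t^k+N^2)$. A part of the walk with weight at most two visits only boundedly many cells after replacement. Cutting the walk into such parts proves (7).

*Comparison with an optimum.* Let $x^*$ be optimal for $(A,b)$, with fault vector $g^*$. Put $\hat u^L=x^L+x^*$ and $e=\sum_k\iota^k\hat u^k$. Telescoping gives $A_0e=\hat g^0+\iota^Lg^*$. Apply (6) to each $\Gamma_k$ and sum. Since $N^2\le h^L$,

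$$\Phi(r)-\Phi(r+e)\le C\eta(m+t^L).\tag{8}$$

Now use $x^0+e$ as a candidate in the definition of $\Phi(r+e)$. The number of faults drops by at least $m-t^L\mathrm{opt}$. The first argument of $\Psi$ is unchanged, and the second changes only on $\operatorname{supp}A_0e$.

This support lies in $\Gamma\cup\Gamma^*$, where $\Gamma^*$ consists of level $L$ and the cells supporting $\iota^jg^*$ for $0\le j\le L$. The set $\Gamma^*$ is rooted and has at most $N^2+2t^L\mathrm{opt}$ cells. So $\Psi$ changes by at most $2\eta(|\Gamma|+|\Gamma^*|)$. Together with (8), this gives

$$m-t^L\mathrm{opt}\le C\eta\,(m+t^L\mathrm{opt}+t^L).$$

Since $|g^L|\le m/t^L$, the theorem follows by taking $\eta$ small in terms of $\delta$. □

## 6 The reduction to (IMS)

We now prove Theorems 2.1(ii) and 2.3. When $\lambda$ is large, the mean data term of one pixel is too weak to fix its label. We therefore build the instance from rectangles whose sides are proportional to $\lambda$.

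Take $\delta$ from Lemma 4.3 and $\varepsilon<1$ from Theorem 5.1. Constants may now depend on $D$, but not on $\lambda$ or $\sigma$. Put $w=\lceil\theta\lambda\rceil$ and $W=Jw$. The constant $\theta$ will be small and the integer $J$ large, chosen in that order.

### 6.1 The noise

The reduction draws each true class independently from a *mixture* $\pi_v$, a distribution on $K$ taken from a list of bounded length. Write $D(\pi,k)=\sum_c\pi(c)D(c,k)$, and define the *mean energy*

$$\bar{\mathcal E}(\ell)=\operatorname{cut}(\ell)+\frac1\lambda\sum_vD(\pi_v,\ell_v).$$

Then $\mathcal E(\ell)=\bar{\mathcal E}(\ell)+\sum_v\xi_v(\pi_v,\ell_v)$, where the centered noise now includes the choice of the true class. We imagine a class and an observation drawn in advance for every pixel and every mixture.

Call a $w\times w$ square $Q$ *quiet* if

$$\Big|\sum_{v\in S}\xi_v(\pi,k)\Big|\le\rho\,(|\partial_QS|+w)$$

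for all $S\subseteq Q$, all classes $k$ and all listed $\pi$. Here $\partial_QS$ is the set of edges between $S$ and $Q\setminus S$.

**Lemma 6.1** *Fix $\theta<1/2$ and $\rho>0$. The probability that $Q$ is quiet tends to one as $\beta\to\infty$ in Theorem 2.3, and as $C_0\to\infty$ in Theorem 2.1(ii). The convergence is uniform in the mixtures and, in the second case, in the permitted $\beta$ and $\sigma$.*

**Proof.** In the first case the centered variables $X_v=\lambda\xi_v(\pi,k)$ are uniformly integrable. Given $\eta>0$, write $X_v=X_v'+X_v''$, where $X'_v$ is centered, $|X'_v|\le T$ and $\mathbb E|X''_v|\le\eta$. Divide $Q$ into squares $Q'$ of side $l$, leaving at most $2lw$ pixels over. At most $|\partial_QS|$ of these squares are split by $S$, so

$$\Big|\sum_SX_v\Big|\le\sum_Q|X''_v|+\sum_{Q'}\Big|\sum_{v\in Q'}X'_v\Big|+Tl^2|\partial_QS|+2Tlw.$$

The first two terms do not depend on $S$ and have expectation at most $(\eta+T/l)w^2$. Choose $\eta$ small, then $l$ large, and then $\lambda$ large. Since $w\le\lambda$, Markov's inequality gives the result.

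In the Gaussian case, this argument handles the choice of the true class. For the remaining noise we use the lattice animal bound of Ding and Wirth [10], which goes back to Leighton and Shor [20]. For independent standard Gaussians $G_v$, it states that

$$\mathbb E\max_S\frac{\sum_{v\in S}G_v}{|\partial S|}\le C\log^{3/4}w,$$

where $S$ ranges over the simply connected subsets of $[-w,w]^2$ containing the origin.

Each ratio has variance at most one. Gaussian concentration and a union bound therefore bound the absolute ratios by $C\log^{3/4}w$ for all simply connected $S\subseteq Q$, with probability at least $1-1/w$. Taking components and subtracting holes extends this to every $S\subseteq Q$. Finally, $|\partial S|\le|\partial_QS|+4w$, and $(\log^{3/4}w)/(\beta\sigma)\to0$ uniformly as $C_0\to\infty$. □

### 6.2 Block images

Divide the rows, and likewise the columns, into bands of alternating widths $W$ and $w$, beginning and ending with $W$. This gives three kinds of *blocks*: large square *faces*, rectangular *strips* and small square *junctions*. Each block has one mixture. We first study $\bar{\mathcal E}$ on *block labelings*, which are constant on each block.

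Each face has a pure class from $\{1,2,3\}$. A strip between faces of classes $k$ and $l$ has a mixture of $k$ and $l$. Choose $J$ so that $J\theta\min_{k\ne l}D(k,l)\ge5$. If $k\ne l$, the mixture can then be chosen to make the strip's costs for $k$ and $l$ differ by any amount in $[-5w,5w]$.

A strip is either *active*, with both labels legal, or *fixed* to one legal label. We fix a strip by favoring one label by $3w$; a strip between equal faces is fixed automatically. The only legal label of a face is its own class, and all labels are legal at junctions.

Any block labeling can be made legal with a gain of at least $w$ per corrected block. First correct the faces: each gains at least $5W$ in the data term and loses at most $4W$ on its boundary. Next, a strip whose label differs from both its faces gains at least $W-2w-Ww\max D/\lambda\ge w$ when corrected. Finally, changing a fixed strip to its favored label gains at least $3w-2w$.

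Regard the junctions and strips as the nodes and edges of a grid. The data term of a junction is $O(\theta w)$. Apart from this, its optimal cost in units of $w$ is four minus the largest multiplicity of a label on its four strips. Color the faces with $1$ and $2$ as a checkerboard, and let the label $2$ on a strip represent the bit one. We have three constructions, with costs given in units of $w$.

*Wires.* A junction with two active strips $x,y$, the other two being fixed to $1$ and $2$, costs $1+I(x\ne y)$. A junction with three active strips and one fixed to $1$ costs $0,1,2,1$, according to the number of active bits equal to one. Subtracting $1/3$ per bit gives $0,2/3,4/3,0$. A junction with one active strip contributes a linear term, which we cancel. Thus a tree of active strips is a *wire* carrying one bit, and breaking it costs at least $2/3$.

*Products.* Along five consecutive vertical strips, change the pairs of left and right faces to

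$$(1,2),\ (3,1),\ (2,3),\ (1,2),\ (1,2).$$

At each junction between them, fix the two side strips to the classes of the lower faces. The junction again costs one plus the indicator that its active strips differ. The first and fourth strips belong to wires with bits $X$ and $Y$. Charge $1-a$ for the label $2$ on the third strip, where $0\le a\le1$. Minimizing over the second and third strips gives, up to a constant, $-a(1-X)Y$. After a linear correction this is $aXY$.

*Gates.* The expression

$$XY+2XZ+2YZ-X-Y-Z+1$$

is zero if $Z=\mathrm{NOR}(X,Y)$ and at least one otherwise. A small multiple of it is realized by joining three wires in a triangle.

Now represent elements of $\mathbb F$ by bits. Each cell $\tau$ of the system $A_0y=s$ becomes a square *tile* of blocks, surrounded by wide *border bands* shared with its neighbors. Each bit of $y$ is carried by a *port*, an active strip in a border band. The border blocks do not depend on $s$. Let $n_0$ be the number of ports of a tile.

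Inside the tile we draw a planar NOR circuit evaluating its five checks; crossings can be removed by [21]. There are finitely many possible cells, so one tile size suffices. We space the drawing so that no fixed strip receives conflicting requirements. We also make every wire leaving a port turn a corner.

Scale the gates so that their terms in a tile vary by at most $1/12$ in total. Charge a much smaller constant $\gamma$ for each output reporting a fault. The least mean energy of a legal block labeling with ports $y$ is then $\sum_\tau\psi_\tau(y,s)$, where

$$|\psi_\tau(y,s)-e_\tau(s)-\gamma w\,g_\tau(y,s)|\le C\theta w.\tag{9}$$

Here $g_\tau$ counts the faults in $\tau$, and $e_\tau$ depends only on $s$ in $\tau$. The constant $C$ is independent of $\theta$ and $J$. For small $\theta$, a tile with a broken wire costs at least $w/3$ more than $\psi_\tau$.

### 6.3 Arbitrary labelings

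For any labeling $\ell$, define $y(\ell)$ by reading a port as one if more of its pixels have label $2$ than label $1$. Let $\ell^\circ$ be an optimal legal block labeling with these ports. For a border block $P$, let $\Delta_P$ be the fraction of its pixels on which $\ell\ne\ell^\circ$.

**Lemma 6.2** *If $\gamma$, and then $\theta$, are small enough, then with $c_1=1/(6n_0)$,*

$$\bar{\mathcal E}(\ell)-\bar{\mathcal E}(\ell^\circ)\ge c_1w\sum_P\Delta_P.$$

**Proof.** Choose one row or column from each band, uniformly and independently. Give each block the label of $\ell$ at its chosen pixel. The expected data term is unchanged. The expected cut term does not increase, since passing to a subsequence of a row or column cannot increase the number of changes.

Make this block labeling legal. Let $m_1$ count the corrected blocks and $m_2$ the tiles that then have a broken wire. If $\tilde y$ denotes the resulting ports, then

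$$\bar{\mathcal E}(\ell)\ge\mathbb E\Big(wm_1+wm_2/3+\sum_\tau\psi_\tau(\tilde y,s)\Big).$$

A border block $P$ that is not a port is corrected with probability $\Delta_P$. For a port $P$, choose a perpendicular strip on the same wire. It lies in a different row band and a different column band, so the two sampled labels are independent. They are equal and legal with probability at most $1-\Delta_P$. Otherwise one of them is corrected or the wire is broken. Hence $\sum_P\Delta_P\le\mathbb E(m_1+n_0m_2)$.

The vectors $\tilde y$ and $y(\ell)$ differ at a port $P$ with probability at most $\Delta_P$. By (9), this costs at most $6\gamma w$ in each of two tiles. We obtain the assertion with the constant $1/(3n_0)-12\gamma\ge c_1$. □

Write $\mathcal E_s$ for the actual energy of the image built from $s$, and define

$$\mathcal H(y,s)=\min_\ell\{\mathcal E_s(\ell)+w\cdot(\text{number of ports at which }y(\ell)\text{ and }y\text{ differ})\}.$$

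Partition all blocks into $w\times w$ squares. Call a cell *good* if all squares within $R_0+3$ tiles of it are quiet, and *bad* otherwise. For a good cell put $n_\tau(s)=e_\tau(s)$. For a bad cell let $n_\tau(s)$ be the minimum energy of its non-border pixels taken in isolation. Finally, let

$$\Psi(y,s)=\frac{\mathcal H(y,s)-\sum_\tau n_\tau(s)}{\gamma w}-|A_0y+s|.$$

**Lemma 6.3** *The constants can be chosen so that changing $y$ and $s$ at one cell changes $\Psi$ by at most $\varepsilon$ if the cell is good, and by at most a constant $M$ if it is bad.*

**Proof.** Deleting the edges around the non-border pixels of a tile changes every energy by $O(w)$. After this deletion those pixels contribute their isolated minimum. The port penalties of the tile are also $O(w)$. This proves the assertion for bad cells.

Let $\tau$ be good, and let $\ell$ attain $\mathcal H(y,s)$. We first show that $\ell$ is close to $\ell^\circ$ on the nearby borders.

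For $0\le j\le R_0$, let $F_j$ be the frame of border blocks around the square of $(2j+1)^2$ tiles centered at $\tau$. Parts outside the image are ignored. Put $x_j=\sum_{P\in F_j}\Delta_P$ and $S_j=\sum_{i<j}x_i$. The frame contains $W$ disjoint concentric pixel contours. One of them, the rim of a square $Q_j$, has at most $Wx_j$ pixels with $\ell\ne\ell^\circ$.

Let $\ell^{\rm in}$ equal $\ell$ on $Q_j$ and $\ell^\circ$ outside it. Define $\ell^{\rm out}$ the other way round. Both have the same port readings as $\ell$. Comparing the edges leaving $Q_j$ gives

$$|\mathcal E_s(\ell^{\rm in})+\mathcal E_s(\ell^{\rm out})-\mathcal E_s(\ell)-\mathcal E_s(\ell^\circ)|\le4Wx_j.\tag{10}$$

Put $X=\bar{\mathcal E}(\ell^{\rm in})-\bar{\mathcal E}(\ell^\circ)$. Lemma 6.2 gives $X\ge c_1wS_j$. The mean data terms are nonnegative, so $\ell^{\rm in}$ has at most $X+C'w$ cut edges in the squares meeting $Q_j$. Here $C'$ may depend on $J$ and $R_0$, but not on $\rho$. Apply quietness to each label set in each of these squares. For $\rho\le1/4$ we get

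$$\mathcal E_s(\ell^{\rm in})-\mathcal E_s(\ell^\circ)\ge(1-2\rho)X-C'\rho w\ge\tfrac12c_1wS_j-C'\rho w.\tag{11}$$

By optimality $\mathcal E_s(\ell^{\rm out})\ge\mathcal E_s(\ell)$. Thus (10) and (11) imply

$$\tfrac12c_1S_j\le4Jx_j+C'\rho.$$

Put $a=\varepsilon\gamma/(12J)$. If $S_2\ge a\ge4C'\rho/c_1$, then $S_{j+1}\ge(1+c_1/(16J))S_j$ for $2\le j\le R_0$. But $S_j=O(j^2)$. Choosing $R_0$ large, and then $\rho$ small, we conclude that $x_1\le S_2<a$.

Now let $(y',s')$ differ from $(y,s)$ only at $\tau$. Change the ports of $\tau$ in $\ell^\circ$ to those of $y'$. Reoptimize the mean energy for $s'$ over legal block labelings of $\tau$ and its four neighbors, keeping the ports fixed. This leaves $F_1$ unchanged. Let $\ell'$ equal the result on $Q_1$ and $\ell$ elsewhere.

By (10) and (11), $\mathcal E_s(\ell^{\rm out})\le\mathcal E_s(\ell)+4Wa+C'\rho w$ for $j=1$. We compare $\ell'$ with $\ell^{\rm out}$ using (9) and quietness. The total error is at most $(C\theta+4Ja+C'\rho)w$, which is at most $\varepsilon\gamma w$ for small $\theta$ and $\rho$. Therefore

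$$\mathcal E_{s'}(\ell')-\mathcal E_s(\ell)\le e_\tau(s')-e_\tau(s)+\gamma w\big(|A_0y(\ell')+s'|-|A_0y(\ell)+s|+\varepsilon\big).\tag{12}$$

First take $(y',s')=(y,s)$. The change costs at most $26\gamma w<w$ and removes all port penalties at $\tau$. Hence $y(\ell)=y$ on the sides of $\tau$. The same argument applies to its four neighbors, since it needs quietness only within $R_0+1$ tiles.

We may therefore replace $y(\ell)$ and $y(\ell')$ in (12) by $y$ and $y'$. This gives $\Psi(y',s')-\Psi(y,s)\le\varepsilon$, and the reverse inequality follows by symmetry. □

**Proof of Theorems 2.1(ii) and 2.3.** The constants were chosen in the order $\varepsilon,\gamma,\theta,J,R_0,\rho$. They determine $M$ and a range of dependence $R$, and then Theorem 5.1 supplies $p$. None of them depends on $\lambda$ or $\sigma$. By Lemma 6.1, a cell is bad with probability at most $p$ once $C_0$, respectively $\beta$, is large enough. Rounding the mixtures to rational numbers adds an arbitrarily small bias, which is absorbed in the quietness bound. Thus $\Psi$ is a perturbation as required.

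Given $(A,b)$, construct $(A_0,b_0)$, draw $r$, and put $s=A_0r+b_0$. Draw the true image for $s$ and its observations. The image has polynomial size. Conditional on the true image, the observations have exactly the distribution of section 2. If the model is tractable, we therefore obtain a MAP solution $\ell$ with probability at least $1/2$.

The vector $y(\ell)$ then minimizes $\mathcal H(\cdot,s)$, and hence $|A_0y+s|+\Psi(y,s)$. By Theorem 5.1, with probability at least $0.4$ it yields the approximation of Lemma 4.3. Repeating the procedure and keeping the best solution gives $\mathrm{NP}\subseteq\mathrm{BPP}$. □

## 7 Concluding remarks

For Gaussian observations and arbitrary true images, the difficulty of (IMS) is governed by the strength of the smoothing relative to the data. In the hard range, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, every polynomial method fails with probability above $1/2$ on some true images. This includes the Lagrangian algorithms of [8] with polynomially many iterations. It remains so if the true image is disclosed, since the reduction knows it. Ordered means are useful in Theorem 2.1(iii), but they do not prevent hardness.

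Our constants are very large, so the hardness results say nothing about the particular noise levels and image sizes tested in [8]. We have also not treated true images drawn from the prior.

A gap remains for large $\sigma$. For scalar means we expect the factor $\log^{3/4}\sigma$ to be the correct one. It marks the point where the block size $\beta\sigma^2$ meets the correlation length $\exp(\Theta((\beta\sigma)^{4/3}))$ found in [10].
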